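\documentclass[final,3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}

\begin{document}
\begin{frontmatter}
\title{Convergence of nonconvex line search without the Armijo test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This note studies an abstract descent algorithm followed by a line search along its own step. Known convergence theorems for such schemes bound the step size or test for sufficient decrease. We prove that neither safeguard is needed for a Kurdyka-{\L}ojasiewicz function which is locally a minimum of finitely many analytic functions, possibly with constraints and an $\ell_0$ term. Any search that advances by bounded factors, without increasing the objective, automatically satisfies an Armijo inequality and gives global convergence. For general nonsmooth Kurdyka-{\L}ojasiewicz functions it suffices to test the long steps. The test cannot be dropped for semialgebraic functions of any finite smoothness, and it can be dropped in a Denjoy-Carleman class exactly when the class is quasianalytic. We give applications to exact line search and to $\ell_0$ regularized minimization.
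\end{abstract}
\end{frontmatter}

\section{Introduction}
A line search method moves from $x^k$ along a direction $d^k$ by the rule
\begin{equation}\label{update}
x^{k+1}=x^k+\tau_kd^k .
\end{equation}
A natural way to choose $\tau_k$ is to keep going while the objective falls. Convergence theory usually asks for more, namely a decrease proportional to $\tau_k$, which is enforced by the Armijo test. We study when this test is redundant.

The problem is
\begin{equation}
\min_{x\in\R^N}\Phi(x),
\end{equation}
where $\Phi:\R^N\to(-\infty,+\infty]$ is proper, lower semicontinuous and bounded below, and $x^0\in\dom\Phi$. Following Sun, Cheng and Jiang \cite{SCJ}, we let a basic method, called Algorithm B, map $x^k$ to a point $y^k$. It obeys the two conditions of \cite{ABS}.

\textbf{A.1} There is $\nu>0$ with $\Phi(y^k)\le\Phi(x^k)-\nu\|y^k-x^k\|^2$ for all $k$.

\textbf{A.2} There is $\beta>0$ with $\dist(0,\partial\Phi(y^k))\le\beta\|y^k-x^k\|$ for all $k$.

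Fix $Q>1$. We call $\tau\ge1$ \emph{admissible} for $\Phi$ at $(x,d)$ if there is a chain $1=t_0<t_1<\dots<t_J=\tau$, with $J\ge0$, such that
\begin{equation}\label{chain}
t_{j+1}\le Qt_j,\qquad \Phi(x+t_{j+1}d)\le\Phi(x+t_jd)\qquad(0\le j<J).
\end{equation}
The points $x+t_jd$, $0\le j\le J$, are the \emph{trial points}. Nothing is required between them, and $J$ is not bounded. Iteration $k$ has two steps.

\textbf{Step 1} Compute $y^k$ from $x^k$ by Algorithm B and put $d^k=y^k-x^k$.

\textbf{Step 2} Choose any $\tau_k$ admissible for $\Phi$ at $(x^k,d^k)$ and define $x^{k+1}$ by (\ref{update}).

The Armijo search of \cite{SCJ} is a special case with $Q=2$ and $\tau_k\in[1,2]$. Step 2 also allows every $\tau_k\geq1$ for which $\Phi$ is nonincreasing on the segment from $y^k$ to $x^{k+1}$, as in an exact search for the first local minimizer. A third example is the classical doubling search below; a related comparison-based search is studied in \cite{FR}. Its inner loop is finite when $\Phi$ is coercive, and it may be interrupted at any time.

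\begin{algorithm}
\caption{Algorithm B with doubling search}
\begin{algorithmic}
\FOR{$k=0,1,2,\ldots$}
\STATE Compute $y^k$ from $x^k$ by Algorithm B; put $d^k=y^k-x^k$ and $\tau_k=1$
\STATE \textbf{while} $\Phi(x^k+2\tau_kd^k)<\Phi(x^k+\tau_kd^k)$ \textbf{do} $\tau_k\leftarrow2\tau_k$
\STATE $x^{k+1}=x^k+\tau_kd^k$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The main result of \cite{SCJ}, Theorem 3.5 there, gives convergence of bounded iterates of their Armijo scheme when $\Phi$ has the Kurdyka-{\L}ojasiewicz (KL) property and a Lipschitz gradient. The same extrapolation is used in the boosted DC algorithm \cite{AFV} and its nonsmooth extensions \cite{AV,APT,LQZ}. All of these test for sufficient decrease, and the convergence theorems \cite[Theorem 3.12]{APT} and \cite[Theorem 10]{LQZ} also bound the steps. The abstract frameworks \cite{Ochs,BOPR,QTPQ} allow errors, auxiliary sequences or nonmonotonicity, but they too postulate sufficient decrease. For analytic $\Phi$, Absil, Mahony and Andrews \cite[Theorem 4.1]{AMA} allow unbounded steps under the Wolfe conditions, which contain the Armijo test. Without a test, steepest descent with exact search can fail to converge even for smooth convex functions \cite{Gon,BP}.

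Our main result is Theorem \ref{main}. Its first part gives convergence for \emph{every} choice in Step 2 when $\Phi$ is locally a finite minimum of analytic functions, with constraints and $\ell_0$ terms allowed. To our knowledge this is new even for gradient descent on a single analytic function. The key is Lemma \ref{armijo}, which derives an Armijo inequality from the comparisons (\ref{chain}). The last part of the theorem covers all KL functions when long steps are tested, and it contains the theorem of \cite{SCJ}. That part is a variation on known arguments \cite{AMA,ABS,Ochs}. We also obtain rates in terms of $\sum_j\tau_j$, and we identify quasianalyticity as the exact smoothness threshold, among Denjoy-Carleman classes, for omitting the test.

Section 2 collects the tools. Section 3 contains the convergence analysis and the counterexample. Section 4 gives two applications, and Section 5 concludes.

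\section{Preliminaries}
The norm is Euclidean, $\B(x,\varepsilon)$ is a closed ball, and $t_+=\max\{t,0\}$. We write $\partial$ for the limiting subdifferential \cite{RW}. It has the following closedness property.

\begin{proposition}[\cite{RW}]\label{closed}
If $v^k\in\partial\Phi(z^k)$, $v^k\to v$, $z^k\to z$ and $\Phi(z^k)\to\Phi(z)<+\infty$, then $v\in\partial\Phi(z)$.
\end{proposition}

A point $z$ is \emph{critical} if $0\in\partial\Phi(z)$.

\begin{definition}[\cite{ABRS,ABS}]
A \emph{desingularizing function} is a continuous concave function $\varphi:[0,\eta)\to[0,\infty)$ with $\varphi(0)=0$ which is $C^1$ with $\varphi'>0$ on $(0,\eta)$. We say that $\Phi$ has the \emph{KL property} at $\bar x\in\dom\Phi$ if, for some such $\varphi$,
\[
\varphi'(\Phi(x)-\Phi(\bar x))\,\dist(0,\partial\Phi(x))\ge1
\]
for all $x$ near $\bar x$ with $0<\Phi(x)-\Phi(\bar x)<\eta$. It has \emph{exponent} $\theta$ if $\varphi$ can be taken to be a multiple of $s^{1-\theta}$.
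\end{definition}

We use o-minimal structures on the real field, for which we refer to \cite{DM}. A proper lower semicontinuous function whose restriction to a ball around $\bar x\in\dom\Phi$ is definable in such a structure has the KL property at $\bar x$ \cite{BDLS,ABRS}. We need four more standard facts.

\begin{proposition}[\cite{DM,Mil94,Mil95}]\label{omin}
In a polynomially bounded o-minimal structure the following hold.
\begin{enumerate}
\item[(1)] Derivatives and finite-valued partial suprema of definable functions are definable. The members of a definable family of subsets of $\R$ have a uniformly bounded number of connected components.
\item[(2)] Each point in the closure of a definable set $S$ is the limit, as $s\downarrow0$, of a definable curve $(0,1)\to S$.
\item[(3)] A definable function on $(0,1)$ either vanishes near $0$ or is asymptotic to $cs^a$ as $s\downarrow0$, for some $c\ne0$ and $a\in\R$.
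\item[(4)] A definable $C^\infty$ function on an open interval which is constant on a nondegenerate subinterval is constant.
\end{enumerate}
\end{proposition}

\begin{definition}
A function is \emph{rigid} on a closed ball $\B$ if, on some open ball containing $\B$, it is $C^\infty$ and definable in a polynomially bounded o-minimal structure. We say that $\Phi$ is of \emph{minimum type} at $\bar x\in\dom\Phi$ if there are $\varepsilon>0$ and functions $f_1,\dots,f_m$, rigid on $\B(\bar x,\varepsilon)$, such that
\[
\Phi(x)=\min_{1\le i\le m}f_i(x)\quad\text{whenever }\|x-\bar x\|\le\varepsilon\text{ and }|\Phi(x)-\Phi(\bar x)|\le\varepsilon .
\]
\end{definition}

A function analytic near $\B$ is rigid on $\B$, since the structure $\R_{\rm an}$ is polynomially bounded and o-minimal \cite{DM}. More generally, let $(M_j)$ be nondecreasing and logarithmically convex with $M_0=1$. The \emph{Denjoy-Carleman class} $C^M$ is the algebra of smooth functions which satisfy, on each compact set, bounds $|\partial^\gamma f|\le A^{|\gamma|+1}|\gamma|!\,M_{|\gamma|}$ for some $A$ and all $\gamma$. It is \emph{quasianalytic} if
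\begin{equation}\label{DC}
\sum_j\frac{M_j}{(j+1)M_{j+1}}=\infty .
\end{equation}
Under (\ref{DC}), the members of $C^M(\R^N)$ are rigid on every ball \cite{RSW}. Otherwise $C^M(\R)$ contains a nonzero function with compact support \cite[Chapter 19]{Rud}.

\begin{remark}\label{finite}
Let $\Phi=\min_if_i+g$, where $f_1,\dots,f_m$ are analytic and $g$ takes finitely many values in $(-\infty,+\infty]$. For example, $g$ may be $\lambda\|\cdot\|_0$ plus the indicator function of a closed set. Then $\Phi$ is of minimum type at each $\bar x\in\dom\Phi$. Indeed, $\min_if_i$ is continuous, so $g(x)=g(\bar x)$ once $\|x-\bar x\|$ and $|\Phi(x)-\Phi(\bar x)|$ are small.
\end{remark}

\section{Convergence analysis}
Throughout this section, $\{x^k\}$ is generated by Steps 1 and 2 unless stated otherwise.

\begin{lemma}\label{basic}
Under \textbf{A.1}, the values $\Phi(x^k)$ and $\Phi(y^k)$ decrease to a common limit $\Phi^*$, and $d^k\to0$. If \textbf{A.2} also holds, every accumulation point $x^*$ with $\Phi(x^*)=\Phi^*$ is critical.
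\end{lemma}
\begin{proof}
We have $\Phi(x^{k+1})\le\Phi(y^k)\le\Phi(x^k)-\nu\|d^k\|^2$, and $\Phi$ is bounded below. This gives the first claim. For the second, apply \textbf{A.2} and Proposition \ref{closed} to a subsequence of $\{y^k\}$ tending to $x^*$.
\end{proof}

We use the nonnegative quantities
\[
r_k=\Phi(x^k)-\Phi^*,\qquad e_k=\Phi(y^k)-\Phi^*,\qquad a_k=r_k-e_k,\qquad \delta_k=\|d^k\| .
\]
Thus $r_{k+1}\le e_k\le r_k$ and $a_k\ge\nu\delta_k^2$.

The next lemma says that finitely many samples control the slope of a rigid function on any segment. It is an inequality of Markov-Remez type. Related inequalities for analytic families, discrete norming sets and quasianalytic functions appear in \cite{RY,BY,Rai}. We prove the uniform version that we need.

\begin{lemma}\label{sample}
Let $f$ be rigid on $\B$. There is an integer $n\ge2$ with the following property. For each $\rho>0$ there is $C\ge1$ such that, for all $x,z\in\B$ and all $0\le u_1<\dots<u_n\le1$ with $u_{j+1}-u_j\ge\rho$, the function $F(t)=f(x+t(z-x))-f(x)$ satisfies
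\begin{equation}\label{markov}
\max_{0\le t\le1}|F'(t)|\le C\max_{j,l}|F(u_j)-F(u_l)| .
\end{equation}
\end{lemma}
\begin{proof}
Write $p=(x,z)$ and $F=F_p$. The map $(p,t)\mapsto F_p(t)$ is definable and $C^\infty$ for $p$ near $\B\times\B$ and $t$ in an open interval $I\supset[0,1]$. Apply Proposition \ref{omin}(1) to the zero sets of $F_p'$. It gives $n\ge2$ such that, for every $p\in\B\times\B$, the interval $[0,1]$ is a union of $n-1$ closed intervals on each of which $F_p$ is monotone. This $n$ does not depend on $\rho$.

Denote the two maxima in (\ref{markov}) by $L(p)$ and $W(p,u)$, and suppose that no $C$ works for some $\rho$. The allowed pairs $(p,u)$ form a compact semialgebraic set. Hence the definable set
\[
\{(p,u,\lambda):\ 0<\lambda<1,\ W(p,u)<\lambda L(p)\}
\]
has a point $(\bar p,\bar u,0)$ in its closure. By Proposition \ref{omin}(2), it contains a definable curve $(p(s),u(s),\lambda(s))$ tending to that point. Note that $L(p(s))>0$. By Proposition \ref{omin}(3), there is an integer $\ell\geq0$ such that
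\begin{equation}\label{small}
\|p(s)-\bar p\|^{\ell+1}=o\big(L(p(s))\big)\qquad(s\downarrow0).
\end{equation}

Let $V\subset C^1[0,1]$ be the span of the functions $t\mapsto\partial_p^\gamma F_p(t)|_{p=\bar p}$ with $|\gamma|\le\ell$. This space has finite dimension, and its members extend to definable $C^\infty$ functions on $I$. Put $G_s=F_{p(s)}/L(p(s))$, so that $G_s(0)=0$ and $\max_{[0,1]}|G_s'|=1$. Taylor's formula in $p$, applied to $F_p$ and $F_p'$, shows together with (\ref{small}) that the $C^1$ distance from $G_s$ to $V$ tends to zero. Along some sequence $s\downarrow0$, therefore, $G_s$ converges in $C^1[0,1]$ to a function $G\in V$ with $\max_{[0,1]}|G'|=1$.

Pass to a subsequence along which the endpoints of the $n-1$ intervals of monotonicity converge and the directions of monotonicity are fixed. Then $[0,1]$ is a union of $n-1$ closed intervals on which $G$ is monotone. Since $W(p(s),u(s))/L(p(s))\to0$, the function $G$ takes one value at the $n$ distinct points $\bar u_j$. Two of them lie in the same interval, so $G$ is constant between them. By Proposition \ref{omin}(4), $G$ is constant. This contradicts $\max|G'|=1$.
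\end{proof}

We now show that an admissible step $\tau$ multiplies the decrease of the unit step by a factor proportional to $\tau$.

\begin{lemma}[Automatic Armijo inequality]\label{armijo}
Let $f=\min_{1\le i\le m}f_i$, where each $f_i$ is rigid on $\B$. There is $c>0$, depending only on $Q$, $\B$ and the $f_i$, such that
\begin{equation}\label{auto}
f(x)-f(x+\tau d)\ge c\,\tau\,\big(f(x)-f(x+d)\big)
\end{equation}
whenever $x,x+\tau d\in\B$, $f(x+d)\le f(x)$, and $\tau$ is admissible for $f$ at $(x,d)$.
\end{lemma}
\begin{proof}
Lemma \ref{sample} remains true when $n$ is increased, so one $n$ serves for all the $f_i$. Put $\Lambda=(2Q)^{mn}$. Let $C$ serve for all the $f_i$ with $\rho=1/\Lambda$, and put $K=\max\{\Lambda,2QC\}$.

Let $\Delta(t)=f(x)-f(x+td)$ and $\sigma(t)=\Delta(t)/t$. Along the chain, $\Delta$ is nonnegative and nondecreasing. Hence
\begin{equation}\label{ratio}
\sigma(t)\le\frac{t'}{t}\,\sigma(t')\qquad\text{for chain points }t\le t'.
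\end{equation}
We thin the chain as follows. Put $s_0=1$, and let $s_{l+1}$ be the smallest chain point which is at least $2s_l$, as long as there is one. By (\ref{chain}),
\[
2\le s_{l+1}/s_l\le2Q .
\]
The last point $s_P$ satisfies $\tau<2s_P$, so $\sigma(s_P)\le2\sigma(\tau)$. Give each $s_l$ one label $i$ for which $f(x+s_ld)=f_i(x+s_ld)$.

\emph{Claim.} If $s_0,\dots,s_q$ carry at most $\mu$ different labels, then $\sigma(1)\le K^\mu\sigma(s_q)$.

We use induction on $\mu\ge1$. If $q<mn$, then $s_q\le\Lambda$ and the claim follows from (\ref{ratio}). Otherwise, $n$ of the points $s_{q-mn},\dots,s_q$ carry the same label $i$. After division by $s_q$, they lie in $[1/\Lambda,1]$ and have consecutive ratios at least $2$. Their gaps are therefore at least $1/\Lambda$. At the corresponding trial points, $f_i$ equals $f$ and takes values in $[f(x)-\Delta(s_q),f(x)]$. Lemma \ref{sample} on the segment from $x$ to $x+s_qd$ gives
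\[
\Big|\frac{\mathrm d}{\mathrm dt}f_i(x+td)\Big|\le C\sigma(s_q)\qquad(0\le t\le s_q).
\]
Let $s_l$ be the first of all the points $s_0,\dots,s_q$ with label $i$. Since $f(x)\le f_i(x)$,
\[
\Delta(s_l)\le f_i(x)-f_i(x+s_ld)\le C\sigma(s_q)s_l ,
\]
that is, $\sigma(s_l)\le C\sigma(s_q)$. If $l=0$, which is always the case for $\mu=1$, we are done. If $l>0$, the points $s_0,\dots,s_{l-1}$ carry at most $\mu-1$ labels. The induction hypothesis and (\ref{ratio}) yield
\[
\sigma(1)\le K^{\mu-1}\sigma(s_{l-1})\le 2QK^{\mu-1}\sigma(s_l)\le K^\mu\sigma(s_q).
\]
This proves the claim. Taking $q=P$ and $\mu=m$ gives (\ref{auto}) with $c=1/(2K^m)$.
\end{proof}

\begin{remark}
For polynomials of degree at most $D\geq1$, Lagrange interpolation gives (\ref{markov}) with $n=D+1$ and a constant depending only on $D$ and $\rho$. In this case (\ref{auto}) holds on all of $\R^N$, and $c$ depends only on $m$, $D$ and $Q$.
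\end{remark}

The next lemma uses the telescoping argument of \cite{AMA,ABS}. There is one additional difficulty: the steps $x^{k+1}-x^k$ are not known to tend to zero, and Lemma \ref{armijo} is only local.

\begin{lemma}\label{length}
Assume \textbf{A.1} and let $x^*$ be an accumulation point of $\{x^k\}$. Let $\B=\B(x^*,\varepsilon)$, let $f_1,\dots,f_m$ be rigid on $\B$, let $\varphi$ be a desingularizing function, and let $\alpha>0$ and $\bar\tau\ge1$. Suppose that every sufficiently large $k$ with $x^k\in\B$ satisfies
\begin{equation}\label{key}
e_k>0\ \Longrightarrow\ \varphi'(e_k)\,\delta_k\ge1
\end{equation}
and at least one of the following conditions.
\begin{enumerate}
\item[\rm(C1)] For some nonempty $I_k\subset\{1,\dots,m\}$, we have $\Phi=\min_{i\in I_k}f_i$ at $x^k$ and at those trial points of iteration $k$ which lie in $\B$.
\item[\rm(C2)] $\Phi(x^{k+1})\le\Phi(y^k)-\alpha(\tau_k-\bar\tau)_+\delta_k^2$.
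\end{enumerate}
Then $x^k\to x^*$, and there are $C,c>0$ such that, for all large $k$,
\begin{equation}\label{tail}
\sum_{j\ge k}\|x^{j+1}-x^j\|\le C\big(\varphi(r_k)+\sqrt{r_k}\big),
\end{equation}
and $r_k-r_{k+1}\ge c\tau_ka_k$ whenever {\rm(C1)} holds.
\end{lemma}
\begin{proof}
If some $r_k$ is zero, then $d^j=0$ for all $j\ge k$ and there is nothing to prove. Assume that all $r_k$ are positive. Let $c$ be the least of the constants which Lemma \ref{armijo} gives for the nonempty subfamilies of $\{f_i\}$. Define the concave increasing functions
\[
\psi(r)=\frac2\nu\,\varphi\Big(\frac r2\Big)+\sqrt{\frac{8r}{\nu}},\qquad
\Psi=\Big(\frac1c+\bar\tau\Big)\psi+\frac{\varphi}{\alpha}.
\]
We consider only indices $k$ so large that the hypotheses apply, $r_k<\eta$, $\delta_k\le\varepsilon/2$ and $Q\psi(r_k)/c\le\varepsilon/2$. We claim that
\begin{equation}\label{step}
\|x^k-x^*\|\le\varepsilon/2\ \Longrightarrow\ \tau_k\delta_k\le\Psi(r_k)-\Psi(r_{k+1}).
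\end{equation}

Let $\|x^k-x^*\|\le\varepsilon/2$. If $e_k\ge r_k/2$, then (\ref{key}) and concavity give $\delta_k\le\varphi'(r_k/2)\delta_k^2\le\varphi'(r_k/2)a_k/\nu$. Otherwise $a_k>r_k/2$, and $\delta_k\le\sqrt{a_k/\nu}\le a_k\sqrt{2/(\nu r_k)}$. In both cases
\begin{equation}\label{unit}
\delta_k\le\psi'(r_k)\,a_k .
\end{equation}

Suppose that (C1) holds. Let $t$ be the largest chain point with $t\delta_k\le\varepsilon/2$. The trial points up to $t$ lie in $\B$, so $t$ is admissible for $\min_{i\in I_k}f_i$. Lemma \ref{armijo} gives
\[
c\,t\,a_k\le\Phi(x^k)-\Phi(x^k+td^k)\le r_k-r_{k+1}.
\]
By (\ref{unit}) and concavity, $t\delta_k\le(\psi(r_k)-\psi(r_{k+1}))/c$. In particular $Qt\delta_k\le\varepsilon/2$. A successor of $t$ in the chain would be at most $Qt$, contrary to the choice of $t$. Hence $t=\tau_k$. This proves (\ref{step}) and also $r_k-r_{k+1}\ge c\tau_ka_k$.

Suppose that (C2) holds. From (\ref{unit}) and $a_k\le r_k-r_{k+1}$ we get $\bar\tau\delta_k\le\bar\tau(\psi(r_k)-\psi(r_{k+1}))$. If $(\tau_k-\bar\tau)_+\delta_k>0$, then $e_k>0$, and (\ref{key}) gives
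\[
(\tau_k-\bar\tau)_+\delta_k\le\varphi'(e_k)(\tau_k-\bar\tau)_+\delta_k^2
\le\frac{\varphi'(e_k)(e_k-r_{k+1})}{\alpha}\le\frac{\varphi(r_k)-\varphi(r_{k+1})}{\alpha}.
\]
Adding the two bounds proves (\ref{step}).

Finally, choose a large $k_0$ with $\|x^{k_0}-x^*\|+\Psi(r_{k_0})\le\varepsilon/2$. By (\ref{step}) and induction, $\|x^k-x^*\|+\Psi(r_k)\le\varepsilon/2$ for all $k\ge k_0$. Summing (\ref{step}) gives (\ref{tail}). The sequence is thus Cauchy, and its limit is $x^*$.
\end{proof}

\begin{theorem}[Global convergence]\label{main}
Assume \textbf{A.1} and \textbf{A.2}. Suppose that $\{x^k\}$ has an accumulation point $x^*$ such that $\Phi(x^*)=\Phi^*$ and $\Phi$ has the KL property at $x^*$. Then $\sum_k\|x^{k+1}-x^k\|<\infty$, and $\{x^k\}$ converges to the critical point $x^*$, in each of the following cases.
\begin{enumerate}
\item[\rm(i)] $\Phi$ is of minimum type at $x^*$. The admissible steps $\tau_k$ are arbitrary.
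\item[\rm(ii)] $\dom\Phi$ is a union of finitely many sets, on each of which $\Phi$ agrees with an analytic function on $\R^N$. For some $\bar\tau\ge1$, whenever $\tau_k>\bar\tau$, one of these sets contains $x^k$ and all trial points of iteration $k$.
\item[\rm(iii)] $\Phi$ is arbitrary, and {\rm(C2)} holds for all $k$ with some $\alpha>0$ and $\bar\tau\ge1$.
\end{enumerate}
\end{theorem}
\begin{proof}
The point $x^*$ is critical by Lemma \ref{basic}. Let $\varphi_0$ be a desingularizing function for $\Phi$ at $x^*$, valid on $\B(x^*,2\varepsilon)$. If $k$ is large and $x^k\in\B(x^*,\varepsilon)$, then $y^k\in\B(x^*,2\varepsilon)$ and $e_k<\eta$. The KL inequality at $y^k$ and \textbf{A.2} give (\ref{key}) with $\varphi=\beta\varphi_0$.

The values of $\Phi$ at $x^k$ and at the trial points lie in $[\Phi^*,\Phi^*+r_k]$. In case (i), after decreasing $\varepsilon$, condition (C1) therefore holds for large $k$ with $I_k=\{1,\dots,m\}$. In case (ii), (C2) holds when $\tau_k\le\bar\tau$, and otherwise (C1) holds with a single index. In case (iii), (C2) is assumed and the $f_i$ play no role. Lemma \ref{length} completes the proof.
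\end{proof}

\begin{remark}
The equality $\Phi(x^*)=\Phi^*$ is the continuity condition of \cite{ABS}. It is automatic when $\Phi$ is continuous on its domain. The scheme of \cite{SCJ} satisfies (C2) with $\bar\tau=2$, so (iii) contains \cite[Theorem 3.5]{SCJ}. Case (ii) covers, for example, an analytic function plus $\lambda\|\cdot\|_1$ when long searches are confined to one closed orthant.
\end{remark}

In the rate estimates, a step of size $\tau_k$ counts as much as a constant times $\tau_k$ iterations of Algorithm B. The integration argument below is standard; compare \cite{FGP}.

\begin{theorem}\label{rate}
In Theorem \ref{main}, suppose that the KL exponent is $\theta\in[\frac12,1)$, and put $T_k=\sum_{j<k}\tau_j\ge k$. Then $\|x^k-x^*\|=O(r_k^{1-\theta})$. Moreover, $r_k=O(\exp(-\kappa T_k))$ for some $\kappa>0$ if $\theta=\frac12$, and $r_k=O(T_k^{-1/(2\theta-1)})$ if $\theta>\frac12$.
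\end{theorem}
\begin{proof}
The first claim follows from (\ref{tail}). For the second we may assume that all $r_k$, and hence all $e_k$, are positive. For large $k$ we have $r_k\le1$, and (\ref{key}) gives $\delta_k^2\ge\kappa_1e_k^{2\theta}$ with $\kappa_1>0$. Either $e_k\ge r_k/2$ or $a_k>r_k/2$, so $a_k\ge\kappa_2r_k^{2\theta}$ with $\kappa_2>0$.

Put $H(r)=\int_r^1s^{-2\theta}\,\mathrm ds$. Then $H(r')-H(r)\ge(r-r')r^{-2\theta}$ for $0<r'\le r$. Under (C1), Lemma \ref{length} gives $H(r_{k+1})-H(r_k)\ge c\kappa_2\tau_k$. Under (C2),
\[
H(e_k)-H(r_k)\ge\kappa_2,\qquad H(r_{k+1})-H(e_k)\ge\alpha\kappa_1(\tau_k-\bar\tau)_+ .
\]
So $H(r_{k+1})-H(r_k)\ge\kappa\tau_k$ for all large $k$, where $\kappa=\min\{c\kappa_2,\kappa_2/\bar\tau,\alpha\kappa_1\}$. Summing gives $H(r_k)\ge\kappa T_k-O(1)$, which yields both rates.
\end{proof}

Unbounded steps can change the order of convergence. Take $\Phi(x)=\|x\|^4$ and let Algorithm B be gradient descent with a small fixed step $h$. Steps $\tau_k\in[1,2]$ give $\|x^k\|$ of order $k^{-1/2}$. Algorithm 1 stops doubling when $4h\tau_k\|x^k\|^2\in[\frac23,\frac43)$, and so $\|x^{k+1}\|\le\|x^k\|/3$.

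We next show that the structural assumption in Theorem \ref{main}(i) cannot be replaced by smoothness. The idea of cycling around a polytope comes from \cite{Pow,Gon,BP}. The explicit form below lets us verify the KL property and prescribe the smoothness.

\begin{proposition}\label{counter}
Let $\chi\in C^2(\R)$ be convex, zero on $(-\infty,0]$ and positive on $(0,\infty)$. Put
\[
\Phi(u,v)=\chi(u-1)(3-v)^2+\chi(v-1)(3+u)^2+\chi(-u-1)(3+v)^2+\chi(-v-1)(3-u)^2 .
\]
Then $\Phi$ has the KL property at the four points $(\pm1,\pm1)$. There is a bounded run of Algorithm 1, in which Algorithm B is a gradient method satisfying \textbf{A.1} and \textbf{A.2}, whose accumulation points are exactly these four points.
\end{proposition}
\begin{proof}
The function $\Phi$ is nonnegative, vanishes on $[-1,1]^2$, and is invariant under the rotation $R(u,v)=(-v,u)$. By convexity, $0<\chi(\epsilon)\le\epsilon\chi'(\epsilon)$ for $\epsilon>0$.

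\emph{The KL property.} Up to rotation, a point just outside the square has the form $x=(1+\epsilon,v)$ with $0<\epsilon\le\frac18$ and $|v|\le1+\epsilon$. At most two terms of $\Phi$ are nonzero there, and
\[
\Phi(x)\le50\chi(\epsilon),\qquad \partial_u\Phi(x)\ge\chi'(\epsilon)-4\chi(\epsilon)\ge\tfrac12\chi'(\epsilon).
\]
Let $\chi^{-1}$ be the inverse of $\chi$ on $[0,\infty)$. Then $\varphi(s)=100\chi^{-1}(s/50)$ is a desingularizing function and $\varphi'(\Phi(x))\ge2/\chi'(\epsilon)$. The KL inequality follows.

\emph{The orbit.} For $0<\epsilon\le1$, the restriction of $\Phi$ to the line $u=1+\epsilon$ is strictly convex. Its derivative at $v=1+s$, $s\ge0$, is
\[
E(\epsilon,s)=-2(2-s)\chi(\epsilon)+(4+\epsilon)^2\chi'(s).
\]
Since $E(\epsilon,0)<0<E(\epsilon,\epsilon)$, the minimizer is $v=1+\epsilon^+$ with $0<\epsilon^+<\epsilon$. Put $\epsilon_0=1$ and $\epsilon_{k+1}=\epsilon_k^+$. A positive limit $\epsilon$ would satisfy $E(\epsilon,\epsilon)=0$, so $\epsilon_k\downarrow0$. Define
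\[
x^k=R^k(1+\epsilon_k,\,1+\epsilon_{k+1})\in[-2,2]^2 .
\]
The accumulation points are the four corners. At $(1+\epsilon_k,1+\epsilon_{k+1})$ we have $\partial_v\Phi=0$ and $\partial_u\Phi>0$. The gradient line through this point is thus $v=1+\epsilon_{k+1}$, the image under $R$ of the line $u=1+\epsilon_{k+1}$. On it, $\Phi$ is strictly convex with minimizer $R(1+\epsilon_{k+1},1+\epsilon_{k+2})$. Applying $R^k$, we see that $x^{k+1}=x^k-\lambda_k\nabla\Phi(x^k)$, with $\lambda_k>0$, is the minimizer on the gradient line through $x^k$.

\emph{The algorithm.} Let $L$ be a Lipschitz constant of $\nabla\Phi$ on $[-2,2]^2$. Consecutive gradients are orthogonal, so $\lambda_k\ge1/L$. Write $\lambda_k=2^{J_k}h_k$ with an integer $J_k\ge0$ and $h_k\in(\frac1{2L},\frac1L]$. The points $y^k=x^k-h_k\nabla\Phi(x^k)$ lie in $[-2,2]^2$ and satisfy \textbf{A.1} and \textbf{A.2} with $\nu=L/2$ and $\beta=3L$. By strict convexity on the line, the doubling search returns $\tau_k=2^{J_k}$.
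\end{proof}

For $\chi(t)=(t_+)^p$ with $p\ge3$ odd, this $\Phi$ is semialgebraic and of class $C^{p-1}$. It is also a maximum of sixteen polynomials, because each of its four terms is the positive part of a polynomial. Hence Theorem \ref{main}(i) fails for semialgebraic functions of any finite smoothness, and it fails if the minimum is replaced by a maximum. For infinitely smooth functions we obtain an exact threshold.

\begin{corollary}
For a Denjoy-Carleman class $C^M$, the following are equivalent.
\begin{enumerate}
\item[\rm(a)] The class is quasianalytic.
\item[\rm(b)] For every $N$ and every $\Phi\in C^M(\R^N)$ bounded below, a bounded run of Algorithm 1 converges whenever \textbf{A.1} and \textbf{A.2} hold and $\Phi$ has the KL property at its accumulation points.
\end{enumerate}
\end{corollary}
\begin{proof}
Under (a), $\Phi$ is rigid on every ball and Theorem \ref{main}(i) applies. If (a) fails, take a nonzero $b\in C^M(\R)$ with compact support, translated so that the least point of its support is $0$. The function $\chi(t)=\int_{-\infty}^t(t-s)b(s)^2\,\mathrm ds$ lies in $C^M(\R)$ and satisfies the hypotheses of Proposition \ref{counter}. The resulting $\Phi$ lies in $C^M(\R^2)$, so (b) fails.
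\end{proof}

\begin{remark}
The bound on the ratios in (\ref{chain}) cannot be omitted, even for polynomials. Take $\Phi(x)=(x^2-1)^2$, $x^0=2$, $y^k=x^k-\Phi'(x^k)/44$ and $x^{k+1}=-y^k$. Then \textbf{A.1} and \textbf{A.2} hold, $\tau_k>1$ and $\Phi(x^{k+1})=\Phi(y^k)$. Yet $|x^k|>1$ for all $k$, and the signs alternate.
\end{remark}

\section{Application}
We first treat steepest descent with the exact search of Curry \cite{Cur}, which stops at the first stationary point along the ray. The statement also covers the first local minimizer and all directions that satisfy an angle condition.

\begin{corollary}
Let $\Phi$ be analytic on $\R^N$ and bounded below, and let $\gamma\in(0,1]$. Let $x^{k+1}=x^k+s_kp^k$ with $s_k>0$, $\|p^k\|=1$ and
\[
\langle\nabla\Phi(x^k),p^k\rangle\le-\gamma\|\nabla\Phi(x^k)\|<0,\qquad \langle\nabla\Phi(x^{k+1}),p^k\rangle=0 .
\]
Suppose that $\Phi$ is nonincreasing on the segment from $x^k$ to $x^{k+1}$. If $\{x^k\}$ is bounded, then it has finite length and converges to a critical point.
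\end{corollary}
\begin{proof}
Let $L>0$ be a Lipschitz constant of $\nabla\Phi$ on a ball containing the sequence. The displayed conditions give $\delta_k:=\gamma\|\nabla\Phi(x^k)\|/L\le s_k$. The points $y^k=x^k+\delta_kp^k$ satisfy \textbf{A.1} with $\nu=L/2$ and \textbf{A.2} with $\beta=L+L/\gamma$. The step $\tau_k=s_k/\delta_k$ is admissible by monotonicity. Theorem \ref{main}(i) applies.
\end{proof}

Next we consider
\begin{equation}\label{L0}
\min_x\ \Phi(x):=\min_{1\le i\le m}f_i(x)+g(x),\qquad g=\lambda\|\cdot\|_0+\iota_X .
\end{equation}
Here $\lambda\ge0$, $\iota_X$ is the indicator function of a nonempty closed semialgebraic set, and each $f_i$ is analytic on $\R^N$, bounded below, and has an $L$-Lipschitz gradient. The $\ell_0$ regularized least squares problem treated in \cite{SCJ} has $m=1$ and $X=\R^N$. Trimmed least squares, $k$-means clustering and the phase retrieval loss $\sum_j(|\langle w_j,x\rangle|-b_j)^2$ with $b_j\ge0$ are examples with $m>1$.

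Fix $h>L$. Algorithm B chooses an index $i_k$ minimizing $f_i(x^k)$ and takes
\begin{equation}\label{prox}
y^k\in\operatorname*{argmin}_y\Big\{g(y)+\langle\nabla f_{i_k}(x^k),y-x^k\rangle+\frac h2\|y-x^k\|^2\Big\}.
\end{equation}
For $X=\R^N$ this is a hard thresholding step. Condition \textbf{A.2} can fail when the minimizing index changes between $x^k$ and $y^k$, so we use Lemma \ref{length} directly.

\begin{corollary}
Apply (\ref{prox}) to problem (\ref{L0}) with arbitrary admissible steps, for example those of Algorithm 1. If $\{x^k\}$ has an accumulation point $x^*$, then it has finite length and converges to $x^*$. Moreover, $0\in\nabla f_i(x^*)+\partial g(x^*)$ for some $i$ minimizing $f_i(x^*)$. For $m=1$, the limit is a critical point of $\Phi$.
\end{corollary}
\begin{proof}
Put $\Phi_i=f_i+g$. The descent lemma and the optimality condition for (\ref{prox}) give
\begin{equation}\label{fb}
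\Phi(y^k)\le\Phi_{i_k}(y^k)\le\Phi(x^k)-\frac{h-L}2\delta_k^2,\qquad
\dist(0,\partial\Phi_{i_k}(y^k))\le(h+L)\delta_k .
\end{equation}
So \textbf{A.1} holds and $\delta_k\to0$. Along a subsequence with $x^k\to x^*$, comparison of $y^k$ with $x^*$ in (\ref{prox}) gives $\limsup g(y^k)\le g(x^*)$. With lower semicontinuity this yields $\Phi(x^*)=\Phi^*$. By Remark \ref{finite}, condition (C1) holds for large $k$ on a small ball around $x^*$, with the functions $f_i+g(x^*)$.

Let $I^*$ be the set of indices minimizing $f_i(x^*)$. By continuity, $i_k\in I^*$ when $x^k$ is near $x^*$. For $i\in I^*$ we have $\Phi_i(x^*)=\Phi^*$. Each such $\Phi_i$ is locally definable in $\R_{\rm an}$, so it has the KL property at $x^*$ with some $\varphi_i$. By (\ref{fb}),
\[
e_k\le\Phi_{i_k}(y^k)-\Phi^*\le r_k .
\]
Since each $\varphi_i'$ is nonincreasing, (\ref{key}) holds on a small ball with $\varphi=(h+L)\sum_{i\in I^*}\varphi_i$. Lemma \ref{length} gives finite length and convergence.

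Some $i\in I^*$ equals $i_k$ infinitely often, and along those indices $\Phi_i(y^k)\to\Phi_i(x^*)$. Proposition \ref{closed} and (\ref{fb}) give $0\in\partial\Phi_i(x^*)=\nabla f_i(x^*)+\partial g(x^*)$.
\end{proof}

\section{Conclusion}
For finite minima of analytic functions, comparisons of function values along a chain with bounded ratios already imply an Armijo inequality. An abstract descent algorithm therefore keeps its global convergence under exact local search or doubling search, with no test and no bound on the step. The same holds in every quasianalytic Denjoy-Carleman class. It fails in all other Denjoy-Carleman classes and for finite maxima of polynomials, where testing the long steps restores convergence.

{\small
\begin{thebibliography}{99}
\bibitem{AMA} P.-A. Absil, R. Mahony, B. Andrews, Convergence of the iterates of descent methods for analytic cost functions, SIAM J. Optim. 16 (2005) 531--547.
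\bibitem{AFV} F.J. Arag\'on Artacho, R.M.T. Fleming, P.T. Vuong, Accelerating the DC algorithm for smooth functions, Math. Program. 169 (2018) 95--118.
\bibitem{APT} F.J. Arag\'on-Artacho, P. P\'erez-Aros, D. Torregrosa-Bel\'en, The boosted double-proximal subgradient algorithm for nonconvex optimization, arXiv:2306.17144.
\bibitem{AV} F.J. Arag\'on Artacho, P.T. Vuong, The boosted DC algorithm for nonsmooth functions, arXiv:1812.06070.
\bibitem{ABRS} H. Attouch, J. Bolte, P. Redont, A. Soubeyran, Proximal alternating minimization and projection methods for nonconvex problems, Math. Oper. Res. 35 (2010) 438--457.
\bibitem{ABS} H. Attouch, J. Bolte, B.F. Svaiter, Convergence of descent methods for semi-algebraic and tame problems, Math. Program. 137 (2013) 91--129.
\bibitem{BDLS} J. Bolte, A. Daniilidis, A. Lewis, M. Shiota, Clarke subgradients of stratifiable functions, SIAM J. Optim. 18 (2007) 556--572.
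\bibitem{BP} J. Bolte, E. Pauwels, Curiosities and counterexamples in smooth convex optimization, arXiv:2001.07999.
\bibitem{BOPR} S. Bonettini, P. Ochs, M. Prato, S. Rebegoldi, An abstract convergence framework with application to inertial inexact forward--backward methods, arXiv:2302.07545.
\bibitem{BY} A. Brudnyi, Y. Yomdin, Norming sets and related Remez-type inequalities, arXiv:1312.6050.
\bibitem{Cur} H.B. Curry, The method of steepest descent for non-linear minimization problems, Quart. Appl. Math. 2 (1944) 258--261.
\bibitem{DM} L. van den Dries, C. Miller, Geometric categories and o-minimal structures, Duke Math. J. 84 (1996) 497--540.
\bibitem{FGP} P. Frankel, G. Garrigos, J. Peypouquet, Splitting methods with variable metric for Kurdyka-{\L}ojasiewicz functions and general convergence rates, J. Optim. Theory Appl. 165 (2015) 874--900.
\bibitem{FR} S. Fridovich-Keil, B. Recht, Approximately exact line search, arXiv:2011.04721.
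\bibitem{Gon} C.C. Gonzaga, Two facts on the convergence of the Cauchy algorithm, J. Optim. Theory Appl. 107 (2000) 591--600.
\bibitem{LQZ} Z. Li, T. Qi, T. Zeng, An improved boosted DC algorithm for nonsmooth functions with applications in image recovery, arXiv:2602.04237.
\bibitem{Mil94} C. Miller, Exponentiation is hard to avoid, Proc. Amer. Math. Soc. 122 (1994) 257--259.
\bibitem{Mil95} C. Miller, Infinite differentiability in polynomially bounded o-minimal structures, Proc. Amer. Math. Soc. 123 (1995) 2551--2555.
\bibitem{Ochs} P. Ochs, Unifying abstract inexact convergence theorems and block coordinate variable metric iPiano, SIAM J. Optim. 29 (2019) 541--570.
\bibitem{Pow} M.J.D. Powell, On search directions for minimization algorithms, Math. Program. 4 (1973) 193--201.
\bibitem{QTPQ} Y. Qian, T. Tao, S. Pan, H. Qi, GLL-type nonmonotone descent methods revisited under Kurdyka-{\L}ojasiewicz property, arXiv:2504.11385.
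\bibitem{Rai} A. Rainer, Effective quasianalytic Remez inequalities on tame sets, arXiv:2606.08183.
\bibitem{RW} R.T. Rockafellar, R.J.-B. Wets, Variational Analysis, Springer, 1998.
\bibitem{RSW} J.-P. Rolin, P. Speissegger, A.J. Wilkie, Quasianalytic Denjoy-Carleman classes and o-minimality, J. Amer. Math. Soc. 16 (2003) 751--777.
\bibitem{RY} N. Roytwarf, Y. Yomdin, Bernstein classes, Ann. Inst. Fourier 47 (1997) 825--858.
\bibitem{Rud} W. Rudin, Real and Complex Analysis, 3rd ed., McGraw-Hill, 1987.
\bibitem{SCJ} T. Sun, L. Cheng, H. Jiang, A note on the convergence of nonconvex line search, arXiv:1603.06912.
\end{thebibliography}
}
\end{document}
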